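# Optimal Covariance Sharing for Nonparametric Bellman Mappings in Distributed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far the covariance messages of distributed value iteration with nonparametric Bellman mappings can be shortened by redesigning the features. With $D$ random Fourier features, such a message carries $D(D+1)/2$ real numbers. Here the length is minimized over all random feature maps on $\mathbb R^d$ with mean-square kernel error $1/D$, and over all linear compressions of the covariance matrix that keep this accuracy. For Matérn kernels of smoothness $\nu$, the minimum is $\Theta(D^{1+d/(d+4\nu)})$. For the Gaussian kernel, it is $D^{1+o(1)}$ if and only if $d=o(\log D)$, and it is $D^{2-o(1)}$ when $d/\log D\to\infty$. The savings are attained without compression loss by $O(D)$ unbiased features, whose low frequencies are drawn from a randomly shifted random lattice. They disappear in every dimension if the fourth moment of the kernel error must also match that of random Fourier features.

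## I. Introduction

In distributed reinforcement learning (DRL), agents at the nodes of a graph hold private data and cooperate to compute a common Q-function. With the nonparametric Bellman mappings (B-Maps) of [1], [2], a step of value iteration (VI) is a kernel ridge regression over the data of all agents. Akiyama and Slavakis [1] distribute that step by replacing the kernel with $D$ random Fourier features (RFFs) [3] and running two consensus recursions, one on Q-functions and one on covariance matrices. They attribute the good performance of their method to the second recursion. Its messages are also much longer, with $D(D+1)/2$ numbers against $D$.

The quadratic length need not be intrinsic. Covariance matrices lie in the span of the outer products of the feature vectors, and that span depends on the feature map. This paper asks how small the span can be when the accuracy of RFFs is retained.

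The closest earlier work comes from Gaussian-process regression. Greengard, Rachh and Barnett [4] place the frequencies on an equispaced grid and obtain Toeplitz covariance matrices. Viset *et al.* [5] extend this to Hankel–Toeplitz structure, with at most $3^d$ parameters per feature. A fixed grid gives a periodic kernel approximation, so these designs need a bounded box, and their size grows with its volume. RFFs have no such restriction, and the state space of [1] is unbounded. Quasi-Monte Carlo features [6] and random projections [7] reduce the number of features but do not address the quadratic growth. Known lower bounds [8]–[10] concern the number of features. At the accuracy considered here, that number is $O(D)$, so they cannot give a superlinear bound on covariance messages. No such bound for general feature maps appears to be known.

**Contributions.**

1. **(Lattice features)** Every shift-invariant kernel with a square-integrable spectral density admits unbiased features on all of $\mathbb R^d$, with variance at most $1/D$, whose covariance messages have length $o(D^2)$.
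2. **(Exact order for Matérn kernels)** The optimal length is $\Theta(D^{1+d/(d+4\nu)})$. The lower bound covers arbitrary feature maps, with any number of features, and lossy linear compression.
3. **(A threshold for the Gaussian kernel)** Nearly linear length is possible exactly when $d=o(\log D)$. When $d\gg\log D$, the design of [1] is optimal up to a factor $D^{o(1)}$.

Several classical tools are used: random shifts of lattice rules [11], Siegel's mean-value theorem [12], the trace–Frobenius dimension bound [13], [14], and the Powers–Størmer inequality [15].

Section II formulates the problem. Section III presents the features, Section IV the limits, and Section V the conclusions. All proofs are in the appendix.

## II. Covariance Sharing

### A. Preliminaries and notation

State-action pairs are points of $\mathbb R^d$. The kernel is $\kappa(x-y)$, where
$$\kappa(z)=\int \cos(\omega^\top z)\,p(\omega)\,d\omega$$
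and $p\in L^2(\mathbb R^d)$ is an even probability density. The exact feature map into the reproducing kernel Hilbert space $\mathcal H$ is denoted by $\xi$, so that $\langle\xi(x),\xi(y)\rangle=\kappa(x-y)$. Matrices carry the Frobenius inner product, $P_W$ is the orthogonal projection onto a subspace $W$, and $B_R$ is the centered ball of radius $R$. Logarithms are natural.

Let $\varphi\colon\mathbb R^d\to\mathbb R^{D'}$ be a feature map common to all agents. Agent $n$ collects the features of its samples as the columns of $\Phi^{(n)}$, and forms $C^{(n)}:=\Phi^{(n)}\Phi^{(n)\top}$. The centralized B-Map of [1] is
$$T_\odot(Q)=\Big(\sum_n C^{(n)}+\sigma I\Big)^{-1}\sum_n\Phi^{(n)}c^{(n)}(Q),\tag{1}$$
where $\sigma>0$ and $c^{(n)}(Q)$ is the vector of Bellman targets of agent $n$.

In [1, Sec. IV-C], the sum $\sum_n C^{(n)}$ is computed by a recursion that forms only linear combinations of the $C^{(n)}$. Suppose that every $\varphi(z)\varphi(z)^\top$ lies in a known subspace $W$. Then so does every iterate, and the agents can send $\dim W$ coordinates per message without changing any iterate.

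### B. Assumptions on the features

A *scheme* is a jointly measurable random pair $(\varphi,W)$, drawn from a seed shared by the agents. Here $D'$ is any finite number and $W$ is a linear subspace of $\mathbb R^{D'\times D'}$. The scheme has *order* $D\ge1$ if the following hold.

**Assumptions 1.**

(i) **(Kernel accuracy)** For all $x,y\in\mathbb R^d$,
$$\mathbb E\,[\varphi(x)^\top\varphi(y)-\kappa(x-y)]^2\le 1/D.$$

(ii) **(Covariance accuracy)** For all $z\in\mathbb R^d$,
$$\mathbb E\operatorname{dist}(\varphi(z)\varphi(z)^\top,W)^2\le 1/D.$$

The scheme is *lossless* if the distance in (ii) is always zero. The quantity studied is the optimal message length
$$m(D):=\inf\{\,\mathbb E\dim W \mid (\varphi,W)\text{ has order }D\,\}.$$

With $D$ RFFs, the mean-square kernel error is at most $3/(2D)$. Taking $W$ to be all symmetric matrices, as in [1], therefore gives $m(D)=O(D^2)$.

Assumption 1(ii) covers every linear encoder and linear decoder that reconstruct one sample's contribution to the stated accuracy, with $W$ the range of the decoder. Nonlinear compression lies outside the model. An example is the transmission of selected state-action samples, which the privacy premise of [1] also excludes.

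Assumption 1(i) amounts to accuracy of the B-Map itself. For samples $z_1,\dots,z_S$ and targets $c\in\mathbb R^S$, the exact B-Map returns the function $F_c(x):=k(x)^\top(K+\sigma I)^{-1}c$. Here $K_{ij}=\kappa(z_i-z_j)$ and $k(x)_i=\kappa(x-z_i)$. Formula (1) returns the same expression for the kernel $\varphi(x)^\top\varphi(y)$, denoted by $\tilde F_c$.

**Proposition 2.**

(i) Under Assumption 1(i), with $\lambda:=\sigma/S$, every dataset and every $x$ satisfy
$$\mathbb E\sup_{\|c\|_\infty\le1}[\tilde F_c(x)-F_c(x)]^2\le(\lambda^{-1}+\tfrac12\lambda^{-3/2})^2/D.$$

(ii) Conversely, suppose that $\mathbb E[\tilde F_1(x)-F_1(x)]^2\le1/D$ for all $x$ and all datasets with $S=1$. Then $\varphi/\max\{1,\|\varphi\|\}$ satisfies Assumption 1(i) with right-hand side $C_\sigma/D$, where $C_\sigma$ depends only on $\sigma$.

*Proof:* See the appendix.

The rescaling in (ii) preserves Assumption 1(ii). Hence, up to a constant factor in $D$, the lower bounds below apply to all features that approximate the B-Map as well as RFFs do.

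## III. Lattice Fourier Features

Products of Fourier features oscillate at the sums and differences of their frequencies. For independent frequencies, there are quadratically many of these. The following design confines the low frequencies to a shifted lattice, so that many sums and differences coincide. The shift removes the bias, and the randomness of the lattice controls aliasing at every distance. High frequencies have little mass, so few of them are needed.

For $d\ge2$, a *Haar lattice* of covolume $V$ is a lattice drawn from the invariant probability measure on $SL_d(\mathbb R)/SL_d(\mathbb Z)$ and scaled by $V^{1/d}$.

**Algorithm 1** (Lattice Fourier features).

**Input:** density $p$, order $D$, radius $R>0$.

1. Set $J:=\lceil4D\rceil$, $p_0:=p\,1_{B_R}$, $\tau:=1-\int p_0$, $J':=\lceil J\tau^2\rceil$ and $V:=2J(2\pi)^d\int p^2$.
2. If $d\ge2$, draw a Haar lattice $\Gamma$ of covolume $V$. If $d=1$, set $\Gamma:=L\mathbb Z$ with $L$ uniform on $[V,2V]$.
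3. Let $\Lambda:=2\pi\Gamma^*$, where $\Gamma^*$ is the dual lattice. Draw $U$ uniformly from $\mathbb R^d/\Lambda$.
4. Form the measure $\pi_U:=\operatorname{covol}(\Lambda)\sum_{\omega\in\Lambda+U}p_0(\omega)\delta_\omega$, and let $Z$ be its mass.
5. If $Z>0$, draw $J$ independent frequencies from $\pi_U/Z$, each with weight $Z/J$.
6. If $\tau>0$, draw $J'$ independent frequencies from $(p-p_0)/\tau$, each with weight $\tau/J'$.

**Output:** the map $\varphi$ with coordinates $\sqrt{w_j}\cos(v_j^\top z)$ and $\sqrt{w_j}\sin(v_j^\top z)$, for each frequency $v_j$ of weight $w_j$, and $W:=\operatorname{span}\{\varphi(z)\varphi(z)^\top\mid z\in\mathbb R^d\}$.

**Theorem 3.** Algorithm 1 returns a lossless scheme of order $D$ with at most $20D$ features, and its kernel estimate is unbiased. For an absolute constant $C$,
$$\mathbb E\dim W\le CD\Big(1+\operatorname{vol}(B_{2R})\int p^2+D\tau^2\Big).\tag{2}$$

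*Proof:* See the appendix.

Letting $R$ grow slowly with $D$ gives $m(D)=o(D^2)$ for every fixed kernel of Section II. Q-function messages keep length $O(D)$. If a deterministic message length is desired, one may condition on $\dim W$ being at most twice the bound (2). This at most doubles the mean-square error.

## IV. Performance Limits

The first result concerns densities for which there are constants $\nu,c_1,c_2>0$ with
$$c_1(1+\|\omega\|)^{-d-2\nu}\le p(\omega)\le c_2(1+\|\omega\|)^{-d-2\nu}.\tag{3}$$
These include all Matérn kernels [16, Sec. 4.2.1].

**Theorem 4.** Fix a kernel that satisfies (3). Then, as $D\to\infty$,
$$m(D)=\Theta\big(D^{\,1+d/(d+4\nu)}\big).$$
Algorithm 1 attains this order with $R=D^{1/(d+4\nu)}$.

*Proof:* See the appendix.

For example, the kernel $e^{-\|z\|}$ has optimal length $\Theta(D^{4/3})$ on the line and $\Theta(D^{3/2})$ in the plane. The exponent reflects two scales. Accurate features must tell about $D$ distant regions apart, and they must resolve about $D^{d/(d+4\nu)}$ fine details inside each region. The features may reuse the same coordinates for the details of different regions. The covariance matrix, however, contains the product of each region with each of its details.

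The next result concerns the Gaussian kernel used in [1]. Its bandwidth is irrelevant, by scaling. For $t>0$ and $u:=\sqrt{1+4t}$, define
$$H(t):=\frac{u+1}2\log\frac{u+1}2-\frac{u-1}2\log\frac{u-1}2 .$$

**Theorem 5.** Let $\kappa(z)=e^{-\|z\|^2/2}$ on $\mathbb R^d$. The following hold, with absolute constants $c,C>0$.

(i) $m(D)\le CD\min\{D,\,[4e(1+d^{-1}\log D)]^{d/2}\}$.

(ii) If $t>0$ and $D\ge10^4e^{dH(t)+10\sqrt d}$, then
$$m(D)\ge\tfrac12e^{dH(2t)-10\sqrt d}.$$

(iii) For fixed $d$, $\liminf_{D\to\infty}m(D)/D\ge c\,2^{d/2}e^{-20\sqrt d}$.

(iv) Let $D\to\infty$ with $d=d(D)$. Then $m(D)=D^{1+o(1)}$ if and only if $d=o(\log D)$. If $d/\log D\to\infty$, then $m(D)=D^{2-o(1)}$.

*Proof:* See the appendix.

The proof of (ii) uses Assumptions 1 only on average over inputs from $\mathcal N(0,tI_d)$, both for independent pairs and on the diagonal. It therefore also covers features trained for that distribution.

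Lattice features make a large error on the rare event that two distant points are aliased. The last result shows that a subquadratic scheme cannot avoid heavy-tailed errors.

**Theorem 6.** Suppose that Assumption 1(i) is strengthened to $\mathbb E[\varphi(x)^\top\varphi(y)-\kappa(x-y)]^4\le D^{-2}$. Then $\mathbb E\dim W\ge D^2/324$ for every kernel of Section II and every $D\ge100$. RFFs attain the order $D^2$.

*Proof:* See the appendix.

## V. Conclusions

The length of covariance messages in kernel-based DRL was minimized over feature maps and linear compressions. The optimal order was found for Matérn kernels. For the Gaussian kernel, a transition from nearly linear to nearly quadratic length was located at state-action dimension of order $\log D$. The results are asymptotic, and no saving is claimed at the feature counts tested in [1].

Two gaps remain for the Gaussian kernel: a factor $(\log D)^{d/2}$ in fixed dimension, and the exact exponent when $d$ is proportional to $\log D$. The optimal length on a fixed bounded state space is also left open.

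## Appendix

Throughout, $\varepsilon:=D^{-1/2}$. Two elementary lemmata are used in the lower bounds.

**Lemma 7.** Let $e(x,y):=|\varphi(x)^\top\varphi(y)-\kappa(x-y)|$, and let $\bar e$ be the same quantity for $\bar\varphi:=\varphi/\max\{1,\|\varphi\|\}$. Then
$$\bar e(x,y)\le e(x,y)+\tfrac12[e(x,x)+e(y,y)].$$
Moreover, $\operatorname{dist}(\bar\varphi\bar\varphi^\top,W)\le\operatorname{dist}(\varphi\varphi^\top,W)$ pointwise.

*Proof:* Put $a:=\max\{1,\|\varphi(x)\|\}$ and $b:=\max\{1,\|\varphi(y)\|\}$. Since $|\kappa|\le1$,
$$\bar e(x,y)\le e(x,y)+1-\tfrac1{ab}\le e(x,y)+(a-1)+(b-1).$$
Now $a-1\le(a^2-1)/2\le e(x,x)/2$, and likewise for $b$. The last claim holds because $W$ is a subspace. ∎

In the proofs of the lower bounds, $\varphi$ is replaced by $\bar\varphi$. Assumption 1(ii) then remains valid, and
$$\|\varphi\|\le1,\qquad \mathbb E\,e(x,y)^2\le4\varepsilon^2.\tag{4}$$

The second lemma is a form of the standard dimension bound [13], [14].

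**Lemma 8.** Let $X,X'$ be random matrices that are independent and identically distributed given $(\varphi,W)$. Then
$$(\mathbb E\|P_WX\|_F^2)^2\le\mathbb E\dim W\cdot\mathbb E\langle X,X'\rangle^2.$$

*Proof:* Let $\mathcal M$ be the conditional expectation of $X\otimes X$. The conditional expectation of $\|P_WX\|_F^2$ is $\operatorname{tr}(P_W\mathcal M)\le(\dim W)^{1/2}\|\mathcal M\|_F$. That of $\langle X,X'\rangle^2$ is $\|\mathcal M\|_F^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A. Proof of Proposition 2

Let tildes denote quantities formed with $\varphi$. Then
$$\tilde F_c-F_c=\big[(\tilde k-k)^\top+k^\top(K+\sigma I)^{-1}(K-\tilde K)\big](\tilde K+\sigma I)^{-1}c.$$
The vector $(\tilde K+\sigma I)^{-1}c$ has norm at most $\sqrt S/\sigma$. With $\Xi:=[\xi(z_1),\dots,\xi(z_S)]$,
$$\|(K+\sigma I)^{-1}k(x)\|\le\|(\Xi^*\Xi+\sigma I)^{-1}\Xi^*\|_2\le\frac1{2\sqrt\sigma}.$$
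Also $\mathbb E\|\tilde k-k\|^2\le S\varepsilon^2$ and $\mathbb E\|K-\tilde K\|_F^2\le S^2\varepsilon^2$. Minkowski's inequality gives (i).

For (ii), the error at $x$ for the single sample $z$ is
$$r(x,z):=\Big|\frac{\varphi(x)^\top\varphi(z)}{\|\varphi(z)\|^2+\sigma}-\frac{\kappa(x-z)}{1+\sigma}\Big|.$$
On the diagonal,
$$r(z,z)=\frac{\sigma\, e(z,z)}{(\|\varphi(z)\|^2+\sigma)(1+\sigma)}\ge\frac{\sigma\min\{1,e(z,z)\}}{(2+\sigma)(1+\sigma)}.$$
If $e(x,x)\le1$ and $e(z,z)\le1$, then $e(x,z)\le(2+\sigma)r(x,z)+e(z,z)$, and Lemma 7 applies. Otherwise, use $\bar e\le2$. In both cases, $\bar e(x,z)$ is at most a constant depending on $\sigma$ times $r(x,z)+r(x,x)+r(z,z)$. This proves (ii). ∎

### B. Proof of Theorem 3

For every measurable $f\ge0$,
$$\mathbb E\sum_{\gamma\in\Gamma\setminus\{0\}}f(\gamma)\le\frac2V\int f.\tag{5}$$
For $d\ge2$, Siegel's theorem [12] states that the left side equals $V^{-1}\int f$. For $d=1$, it equals $V^{-1}\int f(y)\sum_j j^{-1}dy$, where $j$ ranges over the positive integers in $[|y|/(2V),|y|/V]$. That sum is at most $1+\log2$.

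*Accuracy.* Put $\kappa_0(z):=\int e^{i\omega^\top z}p_0(\omega)\,d\omega$, which is real, and $Y_z(U):=\int e^{i\omega^\top z}d\pi_U(\omega)$. Given $\Gamma$, unfolding the sum over $\Lambda$ yields the Fourier coefficients
$$\mathbb E_U[Y_z(U)e^{i\gamma^\top U}]=\kappa_0(z+\gamma),\qquad\gamma\in\Gamma.$$
In particular, $\mathbb EY_z=\kappa_0(z)$. By Parseval's identity, (5) and Plancherel's theorem,
$$\mathbb E|Y_z-\kappa_0(z)|^2=\mathbb E\sum_{\gamma\ne0}\kappa_0(z+\gamma)^2\le\frac{2(2\pi)^d}V\int p_0^2\le\frac1J.$$
Since $Z=Y_0$, it follows that $\mathbb EZ^2\le2$.

For $z=x-y$, the kernel estimate is $\sum_jw_j\cos(v_j^\top z)$. Given $(\Gamma,U)$, the terms from step 5 have mean $\operatorname{Re}Y_z$ and variance at most $Z^2/J$. The terms from step 6 are independent of them, with mean $\kappa(z)-\kappa_0(z)$ and variance at most $1/J$. The estimate is thus unbiased, with variance at most $(2+1+1)/J\le1/D$. The number of features is at most $2(J+J')\le4J\le20D$.

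*Message length.* The matrix $\varphi(z)\varphi(z)^\top$ is a trigonometric polynomial in $z$ with frequencies $v_i\pm v_j$. Its cosine and sine coefficients span a space containing $W$. Hence $\dim W$ is at most twice the number of these frequencies, counted up to sign.

For two frequencies from step 5, the difference lies in $\Lambda\cap B_{2R}$ and the sum in $(\Lambda+2U)\cap B_{2R}$. Each of these sets has expected size at most
$$1+2V(2\pi)^{-d}\operatorname{vol}(B_{2R})=1+4J\operatorname{vol}(B_{2R})\int p^2 .$$
For the second set, this holds because $2U$ is uniform modulo $\Lambda$. For the first, it is a direct count if $d=1$. If $d\ge2$, it follows from Siegel's theorem, since the dual of a Haar lattice is a Haar lattice.

Pairs that involve step 6 add at most $2J'(J+J')\le4J(1+J\tau^2)$ frequencies. This proves (2). ∎

### C. Proof of Theorem 4

Under (3), $\tau=O(R^{-2\nu})$, so the upper bound follows from (2).

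For the lower bound, take a scheme that satisfies (4) and Assumption 1(ii). Constants in $\lesssim$ and $\asymp$ depend only on the kernel, and all $o(1)$ terms are uniform over schemes as $D\to\infty$. Set
$$h:=D^{-1/(d+4\nu)},\qquad\text{so that}\qquad\varepsilon^2=h^{d+4\nu}.$$
Fix an integer $q>\nu+d/4$, and let $\Delta f(z):=f(z+he_1)-f(z)$, where $e_1$ is the first coordinate vector. The plan is to apply Lemma 8 to the product of a feature vector with a nearby $q$th difference.

*Step 1: Differences of features.* For $1\le a\le q$, one has $\langle\Delta^a\xi(z),\Delta^a\xi(z')\rangle=G_a(z-z')$, where
$$G_a(z):=\int|e^{ih\omega_1}-1|^{2a}\cos(\omega^\top z)\,p(\omega)\,d\omega.$$
The following estimates hold:
$$G_a(0)\lesssim h^{2\min\{a,\nu\}}\log\tfrac1h,\qquad b:=G_q(0)\asymp h^{2\nu},\qquad\int G_q^2\lesssim h^{d+4\nu}.\tag{6}$$
Indeed, $|e^{ih\omega_1}-1|\le\min\{2,h\|\omega\|\}$. Together with (3) and Plancherel's theorem, this gives
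$$G_a(0)\lesssim h^{2a}\Big(1+\int_1^{1/h}r^{2a-2\nu-1}dr\Big)+h^{2\nu},$$
$$\int G_q^2\lesssim h^{4q}\Big(1+\int_1^{1/h}r^{4q-d-4\nu-1}dr\Big)+h^{d+4\nu}.$$
The upper bounds in (6) follow, since $4q>d+4\nu$. The lower bound on $b$ comes from the region $\{\omega_1\ge1/h,\ \|\omega\|\le2/h\}$.

Expanding the differences and using (4) gives
$$\mathbb E\,[\Delta^a\varphi(z)^\top\Delta^a\varphi(z')-G_a(z-z')]^2\lesssim\varepsilon^2.\tag{7}$$
Since $\varepsilon\le h^{2\nu}$, it follows that
$$\mathbb E\|\Delta^a\varphi(z)\|^2\lesssim h^{2\min\{a,\nu\}}\log\tfrac1h.\tag{8}$$

*Step 2: Matrices close to $W$.* Let $\eta:=1/50$, and fix $\ell>0$ such that $2-2\kappa\le\eta^2/2$ on $[0,2\ell]^d$. Independently of each other and of the scheme, draw $x$ uniformly from $[0,D^{1/d}]^d$ and $y$ uniformly from $[0,\ell]^d$. Put
$$z:=x+y,\qquad u:=\varphi(x),\qquad v:=b^{-1/2}\Delta^q\varphi(z),\qquad Y:=uv^\top+vu^\top.$$
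By (4), (7) and $\varepsilon/b\asymp h^{d/2}$, both $\|u\|^2$ and $\|v\|^2$ tend to $1$ in mean square.

Let $w:=b^{-1/2}\Delta^q(\varphi\varphi^\top)(z)$. Assumption 1(ii) gives
$$\mathbb E\operatorname{dist}(w,W)\le2^q\varepsilon b^{-1/2}=o(1).$$
By the discrete Leibniz rule,
$$w=\varphi(z)v^\top+v\,\varphi(z+qhe_1)^\top+b^{-1/2}\sum_{a=1}^{q-1}\binom qa\Delta^a\varphi(z)\,\Delta^{q-a}\varphi(z+ahe_1)^\top.$$
For $1\le a\le q-1$, the number $\min\{a,\nu\}+\min\{q-a,\nu\}$ exceeds $\nu$. Indeed, either one of its two positive terms equals $\nu$, or it equals $q$. By (8) and Cauchy–Schwarz, the last term of $w$ therefore has expected norm $o(1)$.

For $z'\in\{z,z+qhe_1\}$ and large $D$, (4) gives $\mathbb E\|\varphi(z')-u\|^2\le\eta^2/2+8\varepsilon\le\eta^2$. Another use of Cauchy–Schwarz yields, for large $D$,
$$\mathbb E\operatorname{dist}(Y,W)\le2\eta+o(1)\le1/20.\tag{9}$$

*Step 3: Near-orthogonality.* Let $\Sigma_x:=\mathbb E_y[vv^\top]$, which depends on $x$ and on the scheme. Its squared Frobenius norm is the mean squared inner product of the vectors $v$ at two independent offsets $y$. By (6) and (7),
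$$\mathbb E\|\Sigma_x\|_F^2\lesssim b^{-2}\Big(\ell^{-d}\int G_q^2+\varepsilon^2\Big)\lesssim h^d.$$
Choose a constant $C_0$ so that the event $\mathcal G:=\{\|\Sigma_x\|_F^2\le C_0h^d\}$ has probability at least $4/5$. Define $X:=1_{\mathcal G}\,uv^\top$.

Let primes denote an independent draw of $(x,y)$ for the same scheme. Averaging first over $y$ and $y'$ gives
$$\mathbb E\langle X,X'\rangle^2=\mathbb E\big[1_{\mathcal G}1_{\mathcal G'}(u^\top u')^2\operatorname{tr}(\Sigma_x\Sigma_{x'})\big]\le C_0h^d\,\mathbb E(u^\top u')^2\lesssim h^d/D.\tag{10}$$
The last step uses (4) and $\mathbb E\,\kappa(x-x')^2\le D^{-1}\int\kappa^2$.

*Step 4: Conclusion.* By (9), $\operatorname{dist}(Y,W)\le1/4$ with probability at least $4/5$. Also, $\|u\|\|v\|\ge3/4$ with probability $1-o(1)$. For large $D$, these two events and $\mathcal G$ hold together with probability at least $1/2$.

On their intersection, $\|Y\|_F\le2\|X\|_F$ and $\langle X,Y\rangle=\|X\|_F^2+(u^\top v)^2$. Hence
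$$2\|X\|_F\|P_WX\|_F\ge\langle P_WX,Y\rangle=\langle X,P_WY\rangle\ge\|X\|_F^2-\tfrac14\|X\|_F,$$
so that $\|P_WX\|_F\ge1/4$. Thus $\mathbb E\|P_WX\|_F^2\ge1/32$. Lemma 8 and (10) now give
$$\mathbb E\dim W\gtrsim Dh^{-d}=D^{1+d/(d+4\nu)}.\qquad\blacksquare$$

### D. Proof of Theorem 5

**(i)** RFFs give the bound $CD^2$. For the other bound, use $R:=\sqrt d+\sqrt{\log D}$ in Theorem 3. Gaussian concentration gives $\tau\le D^{-1/2}$. Since $\int p^2=(4\pi)^{-d/2}$ and $\operatorname{vol}(B_r)\le(2\pi er^2/d)^{d/2}$,
$$\operatorname{vol}(B_{2R})\int p^2\le(2eR^2/d)^{d/2}\le[4e(1+d^{-1}\log D)]^{d/2}.$$

**(ii)** The argument shows that a linear image of $\varphi$ is close to $\xi$. A linear image of $W$ is then close to $\xi\otimes\xi$, which is the feature map of $\kappa^2$.

*Step 1: Spectra.* Let $\mu:=\mathcal N(0,tI_d)$. For $d=1$, the integral operator of $\kappa$ on $L^2(\mu)$ has eigenvalues $(1-\rho)\rho^j$, $j\ge0$, where $\rho=(u-1)/(u+1)$ and $u=\sqrt{1+4t}$ [16, Sec. 4.3.1]. In dimension $d$, the eigenvalues $\lambda_i$ are the $d$-fold products of these, and they sum to one.

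Draw the index $i$ with probability $\lambda_i$. Then $-\log\lambda_i$ is a sum of $d$ independent variables, each with mean $H(t)$ and variance $\rho(\log\rho)^2/(1-\rho)^2\le1$. By Chebyshev's inequality, the set $\mathcal I:=\{i\mid\lambda_i\ge e^{-dH(t)-10\sqrt d}\}$ satisfies
$$\sum_{i\in\mathcal I}\lambda_i\ge0.99,\qquad|\mathcal I|\le e^{dH(t)+10\sqrt d}\le10^{-4}D.\tag{11}$$

Since $\kappa(z)^2=\kappa(\sqrt2z)$, the eigenvalues of $\kappa^2$ are obtained by replacing $t$ with $2t$. Those larger than $\theta:=e^{-dH(2t)+10\sqrt d}$ sum to at most $0.01$. The eigenvalues of $\kappa^2$ are also the nonzero eigenvalues of the second-moment operator of $\xi(z)\otimes\xi(z)$, $z\sim\mu$. Hence every finite-dimensional subspace $W'\subset\mathcal H\otimes\mathcal H$ satisfies
$$\mathbb E_z\|P_{W'}(\xi(z)\otimes\xi(z))\|^2\le0.01+\theta\dim W'.\tag{12}$$

*Step 2: Aligning the features.* Take a scheme that satisfies (4) and Assumption 1(ii). In an eigenbasis of $\mathbb E_z[\xi(z)\otimes\xi(z)]$, the coordinates of $\xi(z)$ are $\sqrt{\lambda_i}f_i(z)$, with $f_i$ orthonormal in $L^2(\mu)$. Identify $\mathbb R^{\mathcal I}$ with the corresponding subspace of $\mathcal H$. Put
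$$f:=(f_i)_{i\in\mathcal I},\qquad\Sigma:=\operatorname{diag}(\lambda_i)_{i\in\mathcal I},\qquad B:=\mathbb E_z[f(z)\varphi(z)^\top].$$
Write $BB^\top=\Sigma+E$. The entries of $E$ are the coefficients of the kernel error along the orthonormal functions $f_i\otimes f_j$. Bessel's inequality and (4) give $\mathbb E\|E\|_F^2\le4\varepsilon^2$. By (11), the nuclear norm satisfies
$$\mathbb E\|E\|_*\le2\varepsilon|\mathcal I|^{1/2}\le0.02.$$

The polar decomposition provides a matrix $A$ with $\|A\|_2\le1$ and $BA^\top=(\Sigma+E)^{1/2}$. The Powers–Størmer inequality [15] states that $\|M_1^{1/2}-M_2^{1/2}\|_F^2\le\|M_1-M_2\|_*$ for positive semidefinite $M_1,M_2$. Consequently,
$$\mathbb E_z\langle\xi(z),A\varphi(z)\rangle=\operatorname{tr}[\Sigma^{1/2}(\Sigma+E)^{1/2}]\ge\operatorname{tr}\Sigma+\tfrac12(\operatorname{tr}E-\|E\|_*)\ge0.99-\|E\|_*.$$
Averaging over the scheme and using Jensen's inequality gives $\mathbb E\langle\xi(z),A\varphi(z)\rangle^2\ge0.97^2>0.94$.

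*Step 3: Counting dimensions.* Let $W':=AWA^\top$, viewed as a subspace of $\mathcal H\otimes\mathcal H$, so that $\dim W'\le\dim W$. The matrix $w:=A\,P_W(\varphi(z)\varphi(z)^\top)A^\top$ lies in $W'$ and has Frobenius norm at most one. By Assumption 1(ii) and $\varepsilon\le0.01$,
$$\mathbb E\|P_{W'}(\xi(z)\otimes\xi(z))\|\ge\mathbb E\langle\xi(z)\otimes\xi(z),w\rangle\ge0.94-\varepsilon\ge0.93.$$
With (12), this gives $\theta\,\mathbb E\dim W\ge0.93^2-0.01>1/2$, which proves (ii).

**(iii)** The function $H$ increases continuously and strictly from $0$ to $\infty$. It satisfies
$$H(t)\sim t\log(1/t)\quad(t\to0),\qquad H(t)=\tfrac12\log t+1+o(1)\quad(t\to\infty).\tag{13}$$
For fixed $d$ and large $D$, choose $t$ so that the hypothesis of (ii) holds with equality. Then
$$m(D)/D\ge\tfrac12\,10^{-4}e^{d[H(2t)-H(t)]-20\sqrt d}.$$
As $D\to\infty$, also $t\to\infty$, and $H(2t)-H(t)\to\frac12\log2$.

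**(iv)** A scheme on $\mathbb R^d$ restricts to a scheme on any coordinate subspace, so $m(D)$ is nondecreasing in $d$. By (iii) with $d=1$, $m(D)=\Omega(D)$ uniformly in $d$. If $d=o(\log D)$, then $d\log[4e(1+d^{-1}\log D)]=o(\log D)$, and (i) gives $m(D)=D^{1+o(1)}$.

Suppose instead that $d\ge\delta\log D$ along a sequence, for some $\delta>0$. Let $t$ solve $H(t)=1/\delta$. For large $D$, the hypothesis of (ii) holds in dimension $\lfloor\delta\log D-(\log D)^{2/3}\rfloor\le d$. Along that sequence,
$$m(D)\ge D^{H(2t)/H(t)-o(1)}.$$
The ratio $H(2t)/H(t)$ exceeds one, which proves the "only if" claim. By (13), it tends to two as $\delta\to\infty$. Together with (i), this proves the last claim. ∎

### E. Proof of Theorem 6

By Lemma 7, it may be assumed that $\|\varphi\|\le1$ and $\mathbb E\,e(x,y)^4\le(2\varepsilon)^4$. Draw $x,x'$ independently from a cube so large that $\mathbb E\,\kappa(x-x')^4\le\varepsilon^4$. This is possible because $|\kappa|\le1$ and $\kappa\in L^2$.

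For $X:=\varphi(x)\varphi(x)^\top$, Minkowski's inequality gives $\mathbb E\langle X,X'\rangle^2\le(3\varepsilon)^4$. Since $\varepsilon\le0.1$,
$$\mathbb E\|P_WX\|_F^2\ge\mathbb E\|\varphi(x)\|^4-\varepsilon^2\ge(1-2\varepsilon)^2-\varepsilon^2\ge\tfrac12.$$
Lemma 8 yields $\mathbb E\dim W\ge D^2/324$.

Finally, the error of $D'$ RFFs is an average of $D'$ independent, bounded, centered variables. Its fourth moment is $O(D'^{-2})$, so $D'=O(D)$ features suffice. ∎
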